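# Bouligand Generalized Derivatives for Obstacle Problems with Unbounded Operators and Cancellation Free Control Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the elliptic obstacle problem with a monotone control operator, Rauls and Ulbrich showed that the Dirichlet problem on the inactive set yields a Bouligand generalized derivative of the solution operator. We extend this theorem in two directions. First, the linear, coercive and strictly T-monotone operator of the problem may be unbounded: it only has to map a subspace of the state space onto the dual space. This includes parabolic, degenerate and first order problems, with any measurable obstacle that lies below an element of this subspace. Two elements of the Bouligand differential, taken in the weak operator topology, are obtained as limits of linear problems. Second, the monotonicity of the control operator and the order structure of the control space are replaced by one condition on its derivative at the given control. For elliptic problems with finitely many controls, this is the weakest condition on the derivative under which the Rauls–Ulbrich formula holds for all obstacles.

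**Key words.** optimal control, Bouligand generalized differential, obstacle problem, parabolic variational inequalities, penalization

**AMS subject classifications.** 49J40, 49J52, 35J86, 35K86

## 1. Introduction

We study generalized derivatives for optimal control problems of the form

$$\min_{y,u}J(y,u)\quad\text{subject to}\quad y\in K,\quad \langle Ly-f(u),z-y\rangle\ge0\ \text{ for all }z\in K.\tag{1.1}$$

The state belongs to a Hilbert space $V$ of functions, and $K=\{z\in V:z\ge\psi\}$. Throughout, $U$ is a separable Banach space and $f\colon U\to V^*$ is continuously Fréchet differentiable. The solution operator is denoted by $S\colon U\to V$.

By the *elliptic setting* we mean the one of Rauls and Ulbrich [13]. There, $\Omega\subset\mathbb R^d$ is open and bounded, $V=H_0^1(\Omega)$, and $L\in\mathcal L(V,V^*)$ is coercive and strictly T-monotone. The obstacle is quasi upper-semicontinuous, the constraint is imposed quasi-everywhere (q.e.), and $K\neq\emptyset$. With $I=\{S(u)>\psi\}$, let $\Xi(u)h$ be the solution of

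$$\xi\in H_0^1(I),\qquad\langle L\xi-f'(u)h,z\rangle=0\quad\text{for all }z\in H_0^1(I).\tag{1.2}$$

The main result of [13], Theorem 5.6, states that $\Xi(u)$ belongs to the Bouligand generalized differential $\partial_BS(u)$. It assumes that $f$ is Lipschitz continuous and monotone, and that an ordered space whose positive cone has interior points is embedded in $U$ continuously, densely and order preservingly.

The proof in [13] rests on Mosco convergence of the spaces $H_0^1(I)$ and on the boundedness of $L\colon V\to V^*$. It does not apply to the model problem

$$L=\partial_t-\Delta,\qquad V=L^2(0,t_f;H_0^1(\Omega)).$$

Here, Mosco convergence of the spaces does not force the solutions to converge to the solution on the limit space, see Example 4.5.

We give a different proof, which allows $L$ to be defined only on a subspace $W\subset V$. It needs no order on $U$. Instead, we call $B\in\mathcal L(U,V^*)$ *cancellation free* if, for all $z,v\in V$,

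$$0\le z\le v\ \text{ and }\ B^*v=0\quad\Longrightarrow\quad B^*z=0.\tag{1.3}$$

Under the assumptions of [13], $f'(u)$ is cancellation free. The same is true if $f'(u)$ has dense range, or if its range contains a single function that is positive almost everywhere. The following theorem is a simplified version of Theorems 5.3 and 5.4.

**Theorem 1.1.** *Let $V$, $L$ and $\psi$ satisfy Assumption 2.1, and let $f'(u)$ be cancellation free. Put $w=L^{-1}1$. For $h\in U$ and $\varepsilon,\lambda>0$, let $\xi_{\varepsilon,\lambda}\in W$ solve the linear equation*

$$L\xi+\lambda\,\mathbf 1_{\{S(u)-\psi\le\varepsilon w\}}\,\xi=f'(u)h.$$

*Then the weak limit $\Xi(u)h=\lim_{\varepsilon\downarrow0}\lim_{\lambda\uparrow\infty}\xi_{\varepsilon,\lambda}$ exists in $V$, and $\Xi(u)\in\partial_BS(u)$.*

*The elliptic setting is a special case, in which $\Xi(u)h$ solves (1.2). If, in that setting, $\dim U<\infty$ and $B$ is not cancellation free, then $\Xi(0)\notin\partial_BS(0)$ for $f=B$ and $\psi=0$.*

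For irregular obstacles, the inequality in (1.1) may have no solution in $W$. Then $S(u)$ denotes the least supersolution above the obstacle, see section 3. For the heat operator on a Lipschitz domain with $S(u)-\psi$ continuous, the limit above is given by the Green operator of the noncylindrical inactive set. We also compute a second element, which corresponds to the strictly active set.

We now describe the relation to earlier work. Rauls and Ulbrich [14] obtained two elements for the bilateral elliptic problem, again for monotone $f$. Rauls and Wachsmuth [15] characterized entire Bouligand differentials for $L=-\Delta$ and $f$ the identity on $H^{-1}(\Omega)$. Alphonse and Wachsmuth [1] related limits of derivatives of penalized elliptic problems to the Bouligand differential. For parabolic problems, Christof [5] proved directional differentiability, and Blomeyer and Christof [4] treated the bilateral case. We know of no formula in the literature for a Bouligand generalized derivative of a parabolic obstacle problem. In contrast to [14] and [15], we consider neither two obstacles nor the entire differential.

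Several tools come from other sources. The least supersolution is constructed as in Mignot and Puel [12]. Pointwise convexity of the solution operator, and the fact that Bouligand derivatives are pointwise subgradients, were exploited by Christof and Wachsmuth [6]. Our choices of linear problems are analytic versions of ideas from optimal stopping: the penalty as a controlled stopping rate [2], and $\varepsilon$-optimal, earliest and latest stopping times [8]. Condition (1.3) says that $\ker B^*$ is order-convex; annihilators with this property were studied by Jameson [9]. Finally, it is classical for convex functions that extreme subgradients are limits of gradients.

Section 2 introduces the class of problems, and section 3 their solution operator. In section 4 we compute its least and its greatest subgradient. Section 5 contains the main result, the necessity of (1.3), an adjoint representation and an extension to semilinear problems.

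**The Bouligand generalized differential.** We use the notion of [13]. Operators $\Sigma_n$ converge to $\Sigma$ in the weak operator topology (WOT) if $\Sigma_nh\rightharpoonup\Sigma h$ for all $h$.

**Definition 1.2.** Let $S\colon U\to V$ be locally Lipschitz continuous, and let $D_S$ be the set of points at which it is Gâteaux differentiable. Then $\partial_BS(u)$ is the set of all WOT limits of sequences $S'(u_n)$ with $u_n\in D_S$ and $u_n\to u$.

Since $U$ is separable and $V$ is a Hilbert space, $D_S$ is dense in $U$, see [3, Thm. 6.42].

## 2. Fundamentals of unbounded T-monotone operators

The following assumption holds in the rest of the paper.

**Assumption 2.1.**

1. $(Q,m)$ is a finite measure space. $V$ is a separable Hilbert space, continuously embedded in $L^2(Q)$, with $z^+=\max(z,0)\in V$ for all $z\in V$.
2. $W\subset V$ is a subspace and $L\colon W\to V^*$ is a linear bijection. There is $\alpha>0$ such that, for all $z\in W$,
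$$\langle Lz,z\rangle\ge\alpha\|z\|_V^2,\qquad\langle Lz,z^+\rangle>0\ \text{ if }z^+\ne0.$$
3. $(Q',\nu)$ is a $\sigma$-finite measure space, and $j\in\mathcal L(V,L^2(\nu))$ satisfies $j(z^+)=(jz)^+$. The obstacle $\psi\colon Q'\to[-\infty,\infty)$ is measurable, and $K=\{z\in V:jz\ge\psi\ \nu\text{-a.e.}\}$ contains some $z_0\in W$.

Usually $\nu=m$ and $j$ is the embedding; traces $j$ account for thin obstacles. We write $z$ for $jz$, and we regard elements of $L^2(Q)$ and $L^2(\nu)$ as functionals on $V$ by integration. The space $V^*$ carries the dual order. By the Hahn–Banach theorem, $L^\infty(Q)$ is dense in $V^*$. For $\Sigma,\Sigma'\in\mathcal L(V^*,V)$ we write $\Sigma\le\Sigma'$ if $\Sigma e\le\Sigma'e$ for all $0\le e\in L^\infty(Q)$.

Closed balls of $\mathcal L(V^*,V)$ are compact and metrizable in the WOT. Limits and cluster points of operators refer to this topology unless stated otherwise.

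*Example 2.2.* The elliptic setting is covered, see Lemma 3.2. The following problems are covered as well, for every measurable $\psi$ with $K\cap W\ne\emptyset$.

a) *Parabolic problems.* Let $Q=(0,t_f)\times\Omega$, $V=L^2(0,t_f;H_0^1(\Omega))$ and $W=\{z\in V:\partial_tz\in V^*,\ z(0)=0\}$. Let $L=\partial_t+L_0(t)$, where $L_0(t)\in\mathcal L(H_0^1(\Omega),H^{-1}(\Omega))$ is weakly measurable in $t$, uniformly bounded, uniformly coercive and strictly T-monotone. Then $L$ is bijective by Lions' theorem [10, Chap. III]. The two inequalities follow from $\langle\partial_tz,z\rangle=\frac12\|z(t_f)\|_{L^2}^2$ and $\langle\partial_tz,z^+\rangle=\frac12\|z^+(t_f)\|_{L^2}^2$.

b) *Degenerate and first order problems.* Let $V=L^2(Q)$ be separable and $L=\alpha+L_0$, where $-L_0$ generates a strongly continuous semigroup $(P_t)$ of positive contractions and $W$ is its domain. Then $L$ is bijective, and the inequalities follow from $(z-P_tz,z)\ge0$ and $(z-P_tz,z^+)\ge\|z^+\|^2-(P_tz^+,z^+)\ge0$.

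**Lemma 2.3.** *Let $N\colon V\to V^*$ be Lipschitz continuous with $\langle N(z_1)-N(z_2),(z_1-z_2)^+\rangle\ge0$ for all $z_1,z_2\in V$. Then $L+N\colon W\to V^*$ is bijective. Its inverse is increasing and Lipschitz continuous into $V$ with constant $1/\alpha$.*

*Proof.* Exchanging $z_1$ and $z_2$ and adding shows that $\langle N(z_1)-N(z_2),z_1-z_2\rangle\ge0$. Hence, for $s\in[0,1]$, solutions of $Lz_i+sN(z_i)=g_i$ satisfy $\alpha\|z_1-z_2\|\le\|g_1-g_2\|$.

Suppose that $L+sN$ is onto and $\delta\operatorname{Lip}(N)<\alpha$. Then $z\mapsto(L+sN)^{-1}(g-\delta N(z))$ is a contraction on $V$, so $L+(s+\delta)N$ is onto. Starting from $s=0$, we reach $s=1$ in finitely many steps.

If $g_1\le g_2$, testing with $(z_1-z_2)^+$ gives $\langle L(z_1-z_2),(z_1-z_2)^+\rangle\le0$, and so $z_1\le z_2$. ∎

For $0\le c\in L^\infty(\nu)$ we put $G_c=(L+c)^{-1}$. We also put $w=L^{-1}1\ge0$, where $1\in L^\infty(Q)$. Then

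$$\|G_c\|\le1/\alpha,\qquad 0\le G_{c'}\le G_c\ \text{ if }c\le c',\qquad G_c(cw)\le w.\tag{2.1}$$

The second property follows from $(L+c)G_{c'}e=e-(c'-c)G_{c'}e\le e$ for $e\ge0$. The third follows from $w=G_c1+G_c(cw)$. In particular, $0\le G_ce\le w$ for $e\in L^\infty(Q)$ with $0\le e\le1$.

## 3. Properties of the solution operator

### 3.1. The least supersolution

We call $z\in V$ a *supersolution for* $g\in V^*$ if it lies in the closure in $V$ of the convex set $\{z'\in W:Lz'\ge g\}$. This closure is weakly closed. We call $z$ a *subsolution for* $g$ if $-z$ is a supersolution for $-g$.

For $\lambda\ge0$, Lemma 2.3 provides a unique solution $y_\lambda=T_\lambda(g)\in W$ of

$$Ly_\lambda-\lambda(\psi-y_\lambda)^+=g.\tag{3.1}$$

**Lemma 3.1.** *As $\lambda\to\infty$, the functions $y_\lambda$ increase to a limit $T(g)$, weakly in $V$ and strongly in $L^2(Q)$. The map $T\colon V^*\to V$ is increasing and Lipschitz continuous, and $T(g)$ is the least supersolution for $g$ in $K$. If $\hat y\in K\cap W$ satisfies $\langle L\hat y-g,z-\hat y\rangle\ge0$ for all $z\in K$, then $\hat y=T(g)$.*

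*Proof.* For $\lambda\le\kappa$ we have $Ly_\lambda-\kappa(\psi-y_\lambda)^+\le g$, so $y_\lambda\le y_\kappa$. Since $z_0=T_\lambda(Lz_0)$, the family is bounded in $V$. This gives the convergence. The map $T$ inherits monotonicity and the Lipschitz constant from $T_\lambda$.

For $z\in K\cap W$, testing (3.1) with $z-y_\lambda$ yields

$$\alpha\|z-y_\lambda\|^2+\lambda\|(\psi-y_\lambda)^+\|_{L^2(\nu)}^2\le\langle Lz-g,z-y_\lambda\rangle.$$

The choice $z=z_0$ shows $T(g)\in K$. The choice $z=\hat y$ then shows $\alpha\|\hat y-T(g)\|^2\le\langle L\hat y-g,\hat y-T(g)\rangle\le0$.

Since $Ly_\lambda\ge g$, the limit $T(g)$ is a supersolution. Let $z\in K$ be another one, with $z_k\to z$ and $Lz_k\ge g$. For fixed $\lambda$ we have $r_k:=\lambda(\psi-z_k)^+\to0$ in $L^2(\nu)$, and $z_k\ge T_\lambda(g-r_k)$. Hence $z\ge T_\lambda(g)$ for all $\lambda$. ∎

We define $S=T\circ f$. By Lemma 3.1, $S(u)$ is the solution of the variational inequality in (1.1) whenever there is one in $W$.

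**Lemma 3.2.** *The elliptic setting satisfies Assumption 2.1 with $Q=Q'=\Omega$, $W=V$ and a suitable measure $\nu$.*

*Proof.* Only item 3 needs an argument. We take quasi-continuous representatives and may assume that $\psi$ is Borel measurable. Nonnegative elements of $H^{-1}(\Omega)$ are Radon measures that vanish on sets of zero capacity and act by integration, see [15, Sect. 2.1].

Let $(g_i)$ be dense in $H^{-1}(\Omega)$, and let $y_i$ solve the elliptic obstacle problem with right-hand side $g_i$. The multiplier $\mu_i=Ly_i-g_i\ge0$ is concentrated on $\{y_i=\psi\}$. Put $\nu_0=\sum_i2^{-i}\mu_i/(1+\|\mu_i\|)$.

If $z\ge\psi$ q.e., then $z\ge\psi$ $\nu_0$-a.e. Conversely, $z\ge\psi$ $\nu_0$-a.e. implies $\langle Ly_i-g_i,z-y_i\rangle\ge0$, and hence $\alpha\|z-y_i\|\le\|Lz-g_i\|$ for all $i$. Thus $z$ is a limit of functions $y_i$, and $z\ge\psi$ q.e.

Let $p=(-\Delta)^{-1}\nu_0\ge0$ and $\nu=\nu_0/(1+p)$. The measures $\nu$ and $\nu_0$ have the same null sets. For $z\in C_c^\infty(\Omega)$,

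$$\int z^2\,d\nu=\int\nabla p\cdot\nabla\frac{z^2}{1+p}\,dx=\int\frac{2z\nabla z\cdot\nabla p}{1+p}-\frac{z^2|\nabla p|^2}{(1+p)^2}\,dx\le\int|\nabla z|^2dx.$$

Convergent sequences in $V$ have subsequences that converge q.e., so Fatou's lemma extends this bound to $V$. We can therefore let $jz$ be the quasi-continuous representative of $z$. ∎

### 3.2. Subgradients

**Definition 3.3.** An operator $\Sigma\in\mathcal L(V^*,V)$ is a *subgradient* of $T$ at $g$ if

$$T(g+\ell)\ge T(g)+\Sigma\ell\quad\text{a.e. in }Q,\quad\text{for all }\ell\in V^*.$$

*Remark 3.4.* If $\Sigma_n$ is a subgradient at $g_n$ and $g_n\to g$, then the limit of every convergent subsequence of $(\Sigma_n)$ is a subgradient at $g$. This holds because $T$ is continuous and the positive cone of $V$ is weakly closed.

The next lemma is our source of subgradients. We use the convention $0\cdot\infty=0$.

**Lemma 3.5.** *Let $y_\lambda=T_\lambda(g)$ and $\varepsilon>0$. Suppose that $0\le c\in L^\infty(\nu)$ satisfies*

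$$\lambda(\psi-y_\lambda)^++c\,(y_\lambda-\psi)\le\varepsilon cw\quad\nu\text{-a.e.}\tag{3.2}$$

*Then $T(g+\ell)\ge y_\lambda+G_c\ell-\varepsilon w$ for all $\ell\in V^*$.*

*Proof.* The function $c(y_\lambda-\psi)$ lies between $c(y_\lambda-z_0)$ and $\varepsilon cw$, so it belongs to $L^2(\nu)$. Put $z=y_\lambda+G_c\ell-\varepsilon G_c(cw)$ and $\kappa=\|c\|_\infty$. By (3.1) and (3.2),

$$Lz-\kappa(\psi-z)^+\le Lz+c(z-\psi)=g+\lambda(\psi-y_\lambda)^++c(y_\lambda-\psi)+\ell-\varepsilon cw\le g+\ell.$$

Thus $z\le T_\kappa(g+\ell)\le T(g+\ell)$, and the claim follows from (2.1). ∎

## 4. The least and the greatest subgradient

In this section we fix $g\in V^*$ and write $y=T(g)$ and $y_\lambda=T_\lambda(g)$.

### 4.1. Construction by linear problems

Let $A_\varepsilon=\{y-\psi\le\varepsilon w\}\subset Q'$, and define

$$\Gamma_\varepsilon=\lim_{\lambda\uparrow\infty}G_{\lambda\mathbf 1_{A_\varepsilon}},\qquad\Gamma=\Gamma(g)=\lim_{\varepsilon\downarrow0}\Gamma_\varepsilon.\tag{4.1}$$

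By (2.1), the first family is decreasing, the second is increasing, and both are bounded. Since $L^\infty(Q)$ is dense in $V^*$, the limits exist.

**Proposition 4.1.** *The operator $\Gamma$ is a subgradient of $T$ at $g$, and $\Gamma\le\Sigma$ for every subgradient $\Sigma$ at $g$. For $e\in L^\infty(Q)$ with $0\le e\le1$ and for $0<t\le\varepsilon$,*

$$\Gamma_\varepsilon e\le\frac{T(g)-T(g-te)}t\le\Gamma e.\tag{4.2}$$

*Proof.* The function $\xi=G_{\lambda\mathbf 1_{A_\varepsilon}}e$ satisfies

$$0\le\xi\le w,\qquad L\xi\le e,\qquad\lambda\int_{A_\varepsilon}\xi^2d\nu\le\langle e,\xi\rangle\le\|e\|_{V^*}^2/\alpha.$$

Hence $\Gamma_\varepsilon e$ is a subsolution for $e$ that lies below $w$ and vanishes $\nu$-a.e. on $A_\varepsilon$. Outside $A_\varepsilon$ we have $t\Gamma_\varepsilon e\le\varepsilon w<y-\psi$. Therefore $y-t\Gamma_\varepsilon e$ belongs to $K$ and is a supersolution for $g-te$. Lemma 3.1 gives the first inequality in (4.2).

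If $\Sigma$ is a subgradient, the quotient in (4.2) is at most $\Sigma e$. Letting $\varepsilon\downarrow0$, we obtain $\Gamma\le\Sigma$.

It remains to find a subgradient below $\Gamma$. Choose $c=\lambda\mathbf 1_{A_\varepsilon\cup\{y_\lambda<\psi\}}$. The left-hand side of (3.2) then equals $\lambda\mathbf 1_{A_\varepsilon}(y_\lambda-\psi)^+$. This is at most $\varepsilon cw$, because $y_\lambda\le y$. Let $\Sigma_\varepsilon$ be a cluster point of $G_c$ as $\lambda\to\infty$. Lemma 3.5 and (2.1) yield

$$T(g+\ell)\ge y+\Sigma_\varepsilon\ell-\varepsilon w\ \text{ for all }\ell\in V^*,\qquad\Sigma_\varepsilon\le\Gamma_\varepsilon\le\Gamma.$$

A cluster point $\Sigma_0$ of $\Sigma_\varepsilon$ as $\varepsilon\downarrow0$ is thus a subgradient with $\Sigma_0\le\Gamma$. By the previous paragraph, $\Sigma_0=\Gamma$. This also proves the second inequality in (4.2). ∎

For the second operator, we use the penalized multiplier in place of the distance to the obstacle. Put

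$$s_\lambda=(\psi-y_\lambda)^+,\qquad c_{\varepsilon,\lambda}=\frac{\lambda s_\lambda}{s_\lambda+\varepsilon w}\quad(\text{with }0/0=0).$$

Let $\Gamma_{s,\varepsilon}$ be any cluster point of $G_{c_{\varepsilon,\lambda}}$ as $\lambda\to\infty$.

**Proposition 4.2.** *The limit $\Gamma_s=\Gamma_s(g)=\lim_{\varepsilon\downarrow0}\Gamma_{s,\varepsilon}$ exists and does not depend on the choice of cluster points. It is a subgradient at $g$, and $\Sigma\le\Gamma_s$ for every subgradient $\Sigma$ at $g$. For $e\in L^\infty(Q)$ with $0\le e\le1$ and for $0<t\le\varepsilon$,*

$$\Gamma_se\le\frac{T(g+te)-T(g)}t\le\Gamma_{s,\varepsilon}e.\tag{4.3}$$

*Proof.* For $c=c_{\varepsilon,\lambda}$ we have $\lambda s_\lambda-cs_\lambda=\varepsilon cw$, and $c=0$ where $s_\lambda=0$. So (3.2) holds with equality. By Lemma 3.5, every cluster point of $\Gamma_{s,\varepsilon}$ as $\varepsilon\downarrow0$ is a subgradient.

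Moreover, $tcG_ce\le\varepsilon cw\le\lambda s_\lambda$, and therefore

$$L(y_\lambda+tG_ce)=g+te+\lambda s_\lambda-tcG_ce\ge g+te.$$

Hence $y+t\Gamma_{s,\varepsilon}e$ is a supersolution for $g+te$. It lies above $y$ and thus in $K$. Lemma 3.1 gives the second inequality in (4.3).

It follows that $\Sigma\le\Gamma_{s,\varepsilon}$ for every subgradient $\Sigma$. Every cluster point of $\Gamma_{s,\varepsilon}$ is therefore the greatest subgradient, which is unique. The remaining assertions follow. ∎

### 4.2. Identification with Dirichlet problems

In the elliptic setting, let $A=\{y=\psi\}$, and let $A_s\subset A$ be the strictly active set, that is, the fine support of $Ly-g$.

**Proposition 4.3.** *In the elliptic setting, $\Gamma$ and $\Gamma_s$ are the solution operators of the Dirichlet problems for $L$ on $H_0^1(\Omega\setminus A)$ and $H_0^1(\Omega\setminus A_s)$, respectively.*

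*Proof.* By Mignot's theorem [11], in the form given in [13, Sect. 3.1], $T$ is directionally differentiable, and $T'(g;\ell)$ is the unique solution of

$$\xi\in\mathcal K,\quad\langle L\xi-\ell,z-\xi\rangle\ge0\ \text{ for all }z\in\mathcal K,\qquad\mathcal K=\{z:z\ge0\text{ q.e. on }A,\ z=0\text{ q.e. on }A_s\}.$$

Let $0\le e\le1$. By (4.2) and (4.3), $\Gamma e=-T'(g;-e)$ and $\Gamma_se=T'(g;e)$.

The function $T'(g;-e)\in\mathcal K$ is nonpositive. Hence it lies in the subspace $H_0^1(\Omega\setminus A)\subset\mathcal K$, on which the inequality becomes an equation.

The solution of the Dirichlet problem on $H_0^1(\Omega\setminus A_s)\supset\mathcal K$ with right-hand side $e$ is nonnegative by T-monotonicity. So it belongs to $\mathcal K$ and equals $T'(g;e)$. Linearity and density finish the proof. ∎

**Proposition 4.4.** *In Example 2.2 a), let $\Omega$ be a bounded Lipschitz domain, $L=\partial_t-\Delta$, $\nu=m$ and $j$ the embedding. Assume that $y-\psi$ is continuous in $Q$, and put $I=\{y>\psi\}$. For $0\le e\in L^\infty(Q)$, the function $\Gamma e$ vanishes a.e. outside $I$. In $I$ it is the least nonnegative distributional solution of $\partial_t\xi-\Delta\xi=e$.*

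*Proof.* We may assume $e\le1$. The function $w$ is continuous on $\overline Q$ and vanishes on the parabolic boundary. A compact subset of $I$ is disjoint from $A_\varepsilon$ for small $\varepsilon$, so $\Gamma e$ solves the equation in $I$. It vanishes a.e. on $Q\setminus I$, because this set is contained in every $A_\varepsilon$.

Let $\eta\ge0$ be another solution in $I$, and let $\delta>0$. Then $\zeta=\Gamma_\varepsilon e-\eta-\delta$ satisfies $\partial_t\zeta-\Delta\zeta\le0$ in $I$. It is nonpositive a.e. in $I\setminus F$, where $F=\{w\ge\delta,\ y-\psi\ge\varepsilon w\}$. For every $t'<t_f$, the set $F\cap\{t\le t'\}$ is a compact subset of $I$. The classical weak maximum principle, applied to mollifications of $\zeta$ in a neighborhood of this set, gives $\zeta\le0$ a.e. in $I$. We let $\delta\downarrow0$ and then $\varepsilon\downarrow0$. ∎

*Example 4.5.* In this situation take $t_f=2$, $g=0$ and $\psi(t,x)=-|t-1|$. Then $y=y_\lambda=0$, and contact occurs only at $t=1$. By Proposition 4.4, $\Gamma1$ equals $w(t,x)$ for $t<1$ and $w(t-1,x)$ for $t>1$. It jumps in time and does not belong to $W$.

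As $\varepsilon\downarrow0$, the spaces $\{z\in V:z=0\text{ on }A_\varepsilon\}$ increase and have dense union, so they converge to $V$ in the sense of Mosco. Nevertheless, the solution operators $\Gamma_\varepsilon$ converge to $\Gamma\ne L^{-1}$. In this example $\Gamma_s=L^{-1}$.

## 5. Two elements of the Bouligand generalized differential

We define

$$\Xi(u)=\Gamma(f(u))\,f'(u),\qquad\Xi_s(u)=\Gamma_s(f(u))\,f'(u).$$

**Lemma 5.1.** *If $u\in D_S$ and $\Sigma$ is a subgradient of $T$ at $f(u)$, then $S'(u)=\Sigma f'(u)$.*

*Proof.* We have $S(u+th)-S(u)\ge\Sigma(f(u+th)-f(u))$. Dividing by $t\downarrow0$ gives $S'(u)h\ge\Sigma f'(u)h$. Replacing $h$ by $-h$ gives equality. ∎

### 5.1. Cancellation free control operators

**Lemma 5.2.** *An operator $B\in\mathcal L(U,V^*)$ is cancellation free in each of the following cases:*

a) *The set $\{h:Bh\ge0\}$ spans a dense subspace of $U$.*

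b) *The closure of the range of $B$ contains some $e\in L^2(Q)$ with $e>0$ a.e. This includes operators with dense range.*

*Proof.* Let $0\le z\le v$ and $B^*v=0$. In case a), $Bh\ge0$ implies $0\le\langle Bh,z\rangle\le\langle Bh,v\rangle=0$, so $B^*z$ vanishes on a dense subspace. In case b), $\langle e,v\rangle=0$, so $v=z=0$. ∎

The assumptions of [13] imply a) for $B=f'(u)$. Indeed, monotonicity of $f$ gives $f'(u)h\ge0$ for $h\ge0$, and a cone with interior points spans the densely embedded ordered space. Case b) covers, for instance, $f(u)=\sum_{i=1}^nu_if_i$ with $f_1=1$ and arbitrary $f_2,\dots,f_n\in V^*$.

### 5.2. Main result

**Theorem 5.3.** *Let Assumption 2.1 hold. Let $U$ be a separable Banach space, let $f\colon U\to V^*$ be continuously differentiable, and let $u\in U$.*

a) *Every element of $\partial_BS(u)$ has the form $\Sigma f'(u)$ with $\Gamma(f(u))\le\Sigma\le\Gamma_s(f(u))$. If $u\in D_S$, then $\partial_BS(u)=\{\Xi(u)\}=\{S'(u)\}$.*

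b) *Let $u_n\to u$. If $f(u_n)\le f(u)$ for all $n$, or if $u\in D_S$, then $\Xi(u_n)\to\Xi(u)$ in the WOT.*

c) *If $f'(u)$ is cancellation free, then*
$$\Xi(u)\in\partial_BS(u)\quad\text{and}\quad\Xi_s(u)\in\partial_BS(u).$$
*In this case, $\partial_BS(u)$ is a singleton if and only if $\Xi(u)=\Xi_s(u)$.*

*In the elliptic setting, the convergence in b), and the convergence of Gâteaux derivatives to the two elements in c), hold in the strong operator topology.*

By Lemma 3.2, Proposition 4.3 and Lemma 5.2, this theorem contains [13, Thms. 1.1 and 5.6].

*Proof.* Write $g=f(u)$, $B=f'(u)$, $\Gamma=\Gamma(g)$ and $\Gamma_s=\Gamma_s(g)$. The set

$$\mathcal M=\bigcap_{r>0}\overline{\{\Gamma(f(u')):u'\in D_S,\ \|u'-u\|<r\}}$$

is nonempty and compact in the WOT. It consists of subgradients at $g$, by Remark 3.4. Since $S'(u')=\Gamma(f(u'))f'(u')$ on $D_S$ and $f'$ is continuous, compactness gives

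$$\partial_BS(u)=\{\Sigma B:\Sigma\in\mathcal M\}.\tag{5.1}$$

Part a) now follows from Propositions 4.1 and 4.2 and Lemma 5.1.

For b), let $\Sigma$ be a cluster point of $\Gamma(f(u_n))$. It is a subgradient at $g$. If $u\in D_S$, then $\Sigma B=\Gamma B$ by Lemma 5.1. If $f(u_n)\le g$, then $S(u_n)\le S(u)$, so the sets $A_\varepsilon$ for $f(u_n)$ contain those for $g$. Hence $\Gamma(f(u_n))\le\Gamma$, and Proposition 4.1 gives $\Sigma=\Gamma$. In both cases $\Xi(u_n)\to\Xi(u)$.

We turn to c). For $\Sigma\in\mathcal M$ put $z_\Sigma=(\Sigma-\Gamma)^*1\in V$. Since $\Sigma\ge\Gamma$,

$$0\le(\Sigma-\Gamma)^*e\le z_\Sigma\quad\text{for all }e\in L^\infty(Q)\text{ with }0\le e\le1.\tag{5.2}$$

The set $Z=\{z_\Sigma:\Sigma\in\mathcal M\}$ and its closed convex hull $C$ are weakly compact and consist of nonnegative functions.

*Step 1: $C$ meets $\ker B^*$.* Let $h\in U$. By density of $D_S$, there are $t_n\downarrow0$ and $h_n\to h$ with $u_n=u+t_nh_n\in D_S$. Adding the subgradient inequalities at $f(u_n)$ and at $g$ gives

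$$\big(\Gamma(f(u_n))-\Gamma\big)\frac{f(u_n)-g}{t_n}\ge0.$$

The quotient converges strongly to $Bh$. Along a subsequence we obtain $\Sigma\in\mathcal M$ with $(\Sigma-\Gamma)Bh\ge0$, and integration over $Q$ yields $\langle Bh,z_\Sigma\rangle\ge0$.

The set $B^*C$ is convex and weak\* compact. If it did not contain $0$, separation would give $h\in U$ with $\langle Bh,z\rangle<0$ for all $z\in C$. We have just excluded this.

*Step 2: $Z$ meets $\ker B^*$.* The set $F=C\cap\ker B^*$ is nonempty, convex and weakly compact. Let $v=\theta z_1+(1-\theta)z_2\in F$ with $z_1,z_2\in C$ and $0<\theta<1$. Both summands lie between $0$ and $v$, so (1.3) gives $z_1,z_2\in F$. Thus $F$ is a face of $C$.

By the Krein–Milman theorem, $F$ has an extreme point, which is then an extreme point of $C$. By Milman's theorem, the extreme points of the compact closed convex hull of the compact set $Z$ belong to $Z$, see [16, Thms. 3.23 and 3.25]. Hence $B^*z_\Sigma=0$ for some $\Sigma\in\mathcal M$.

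*Step 3: conclusion.* For this $\Sigma$, (5.2) and (1.3) give $B^*(\Sigma-\Gamma)^*e=0$ whenever $0\le e\le1$. This means that $\int_Qe\,(\Sigma-\Gamma)Bh\,dm=0$ for all such $e$ and all $h\in U$. So $\Sigma B=\Gamma B$, and $\Xi(u)\in\partial_BS(u)$ by (5.1).

For $\Xi_s(u)$ we replace $\Sigma-\Gamma$ by $\Gamma_s-\Sigma\ge0$. The argument of Step 1, applied to the subgradient $\Gamma_s$ and the direction $-h$, again gives $\Sigma\in\mathcal M$ with $\langle Bh,z_\Sigma\rangle\ge0$. The rest is unchanged.

Suppose that $\Xi(u)=\Xi_s(u)$. Then $v=(\Gamma_s-\Gamma)^*1$ lies in $\ker B^*$, and $0\le z_\Sigma\le v$ for all $\Sigma\in\mathcal M$, with $z_\Sigma$ as in (5.2). By (1.3), Step 3 applies to every $\Sigma\in\mathcal M$, so $\partial_BS(u)$ is a singleton. The converse is clear.

Finally, consider the elliptic setting. Let $u_n\to u$ and $\xi_n=\Xi(u_n)h\rightharpoonup\xi$, where $\xi=\Xi(u)h$ or $\xi=\Xi_s(u)h$. By Proposition 4.3,

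$$\langle L\xi_n,\xi_n\rangle=\langle f'(u_n)h,\xi_n\rangle\to\langle Bh,\xi\rangle=\langle L\xi,\xi\rangle.$$

Since $L$ is bounded and coercive, $\xi_n\to\xi$ strongly. ∎

### 5.3. Necessity of the condition on the control operator

**Theorem 5.4.** *Consider the elliptic setting with any admissible $\Omega$ and $L$. Let $\dim U<\infty$ and $B\in\mathcal L(U,H^{-1}(\Omega))$. The following are equivalent:*

a) *$B$ is cancellation free.*

b) *$\Xi(u)\in\partial_BS(u)$ for every admissible obstacle, every continuously differentiable $f$ and every $u$ with $f'(u)=B$.*

c) *For $\psi=0$ and $f=B$, the operator $\Xi(0)$ lies in the closed convex hull of $\partial_BS(0)$.*

*Proof.* Theorem 5.3 shows that a) implies b), and b) clearly implies c). Assume c). Since $S(0)=0=\psi$, we have $\Xi(0)=0$.

By Proposition 4.3 and weak lower semicontinuity, all operators $R=\Xi(u)$ and all $R\in\partial_BS(0)$ satisfy

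$$\alpha\|Rh\|^2\le\langle Bh,Rh\rangle\quad\text{for all }h\in U.\tag{5.3}$$

For a basis $(b_i)$ of $U$, the continuous linear functional $R\mapsto\sum_i\langle Bb_i,Rb_i\rangle$ is therefore positive at every nonzero element of the compact set $\partial_BS(0)$. So c) forces $0\in\partial_BS(0)$. Choose $u_n\in D_S$ with $\Xi(u_n)\to0$.

Suppose that $0\le z\le v$ with $B^*v=0$ and $B^*z\neq0$. Let $X$ be the closure of the subspace $\{x\in V:|x|\le kv\text{ for some }k\in\mathbb N\}$. Then

$$U_0=\{h\in U:Bh\text{ vanishes on }X\}$$

is a proper subspace of $U$. By Theorem 5.3 b), $\Xi$ is continuous at each $u_n$. After small perturbations we may thus assume $u_n\notin U_0$, while still $\Xi(u_n)\to0$. By (5.3), this convergence holds in the operator norm. Write $u_n\in s_nh_n+U_0$, with $s_n>0$ and unit vectors $h_n$ in a fixed complement of $U_0$. Along a subsequence, $h_n\to\bar h\notin U_0$.

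Let $\eta(h)$ solve the variational inequality for $L$ on the cone $X_+=\{x\in X:x\ge0\}$ with right-hand side $Bh$. The map $\eta$ is continuous and positively homogeneous, and it depends only on $h$ modulo $U_0$.

We claim that $\eta(h)\le S(h)$. Since $S(h)\ge0$ and taking positive parts is continuous in $H_0^1(\Omega)$, the function $x=(\eta(h)-S(h))^+$ belongs to $X$. We test the two variational inequalities with $\eta(h)-x\in X_+$ and with $S(h)+x$. This gives $\langle L(\eta(h)-S(h)),x\rangle\le0$, so $x=0$.

Consequently, $\eta_n=\eta(h_n)=\eta(u_n)/s_n$ vanishes q.e. on $\{S(u_n)=0\}$. It is a test function in (1.2) at $u_n$, and

$$\alpha\|\eta_n\|^2\le\langle L\eta_n,\eta_n\rangle=\langle Bh_n,\eta_n\rangle=\langle L\,\Xi(u_n)h_n,\eta_n\rangle.$$

Thus $\eta_n\to0$ and $\eta(\bar h)=0$, which means that $\langle B\bar h,x\rangle\le0$ for all $x\in X_+$. If $|x|\le kv$, we insert $kv\pm x$ and use $\langle B\bar h,v\rangle=0$ to obtain $\langle B\bar h,x\rangle=0$. Hence $\bar h\in U_0$, a contradiction. ∎

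We do not claim necessity for infinite dimensional $U$ or for unbounded $L$.

### 5.4. Adjoint representation of a Clarke subgradient

Let $J\colon V\times U\to\mathbb R$ be continuously differentiable, and put $\hat J(u)=J(S(u),u)$. Below, $J_y$ and $J_u$ are evaluated at $(S(u),u)$.

**Corollary 5.5.** *Under the assumptions of Theorem 5.3 c), let $A_\varepsilon=\{S(u)-\psi\le\varepsilon w\}$, and let $q_{\varepsilon,\lambda}\in V$ be the unique solution of*

$$\langle Lz,q\rangle+\lambda\int_{A_\varepsilon}zq\,d\nu=\langle J_y,z\rangle\quad\text{for all }z\in W.$$

*Then the weak limit $q=\lim_{\varepsilon\downarrow0}\lim_{\lambda\uparrow\infty}q_{\varepsilon,\lambda}$ exists, and $f'(u)^*q+J_u$ belongs to Clarke's generalized gradient $\partial_C\hat J(u)$.*

*Proof.* The equation says that $q_{\varepsilon,\lambda}=G_{\lambda\mathbf 1_{A_\varepsilon}}^*J_y$, so (4.1) gives $q=\Gamma(f(u))^*J_y$. Choose $u_n\in D_S$ with $u_n\to u$ and $S'(u_n)\to\Xi(u)$. By the chain rule, the Gâteaux derivatives $\hat J'(u_n)$ converge weak\* to $\Xi(u)^*J_y+J_u=f'(u)^*q+J_u$. Gâteaux derivatives belong to Clarke's generalized gradient, whose graph is closed under such limits [7, Props. 2.2.2 and 2.1.5]. ∎

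In Example 2.2 a), $q_{\varepsilon,\lambda}$ solves a linear backward parabolic equation on the whole cylinder.

### 5.5. Extension to semilinear problems

Assume that $V$ is continuously embedded in $L^p(Q)$ for some $p>2$. Let $\beta\in C^1(\mathbb R)$ have a bounded, nonnegative derivative. We add $\beta(y_\lambda)$ to the left-hand side of (3.1) and take $g=f(u)$. By Lemma 2.3 and the first paragraph of the proof of Lemma 3.1, the solutions increase to a limit $S_\beta(u)$, weakly in $V$ and strongly in $L^2(Q)$. The semilinear solution operator $S_\beta$ is locally Lipschitz continuous.

**Corollary 5.6.** *In this situation, let Assumption 2.1 hold, let $f'(u)$ be cancellation free, and put $\bar y=S_\beta(u)$. Then the formula of Theorem 1.1, with $S(u)$ replaced by $\bar y$ and $L$ replaced by $\tilde L=L+\beta'(\bar y)$ throughout, defines an element of $\partial_BS_\beta(u)$.*

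*Proof.* By Lemma 2.3, $\tilde L$ satisfies Assumption 2.1. Denote its solution operators by $\tilde T_\lambda$ and $\tilde T$, and put $r(z)=\beta(z)-\beta'(\bar y)z$. The map $r$ is Lipschitz continuous on $L^2(Q)$. Since $p>2$, it is continuously differentiable from $V$ to $V^*$, and $r'(\bar y)=0$.

The penalized solutions for a control $u'$ satisfy $y_\lambda=\tilde T_\lambda(f(u')-r(y_\lambda))$. As the maps $\tilde T_\lambda$ have a common Lipschitz constant, we can pass to the limit and obtain

$$S_\beta=\tilde T\circ\tilde f,\qquad\tilde f=f-r\circ S_\beta.$$

The map $\tilde f$ is Fréchet differentiable at $u$ with derivative $f'(u)$. At every $u'\in D_{S_\beta}$ it has the Gâteaux derivative $f'(u')-r'(S_\beta(u'))S_\beta'(u')$, which tends to $f'(u)$ in norm as $u'\to u$. Apart from local Lipschitz continuity, these are the only properties of the control operator used in Lemma 5.1, in (5.1) and in Steps 1–3 of the proof of Theorem 5.3. That proof therefore applies to $\tilde T\circ\tilde f$. ∎
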